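\documentclass{amsart}
\usepackage{amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sd}{S^{d-1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\RN}{\mathcal{RN}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Regularized ReLU Networks with Random First Layer: a Short Proof]{The Function Learned by a Wide Regularized ReLU Network with Random First Layer:\\ a Short Proof}
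\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a randomized shallow neural network (RSN), the hidden layer is drawn at random and only the output layer is trained. A theorem of Heiss, Teichmann and Wutte describes the infinite-width limit of $\ell_2$-regularized RSNs with ReLU activation. For a loss that may be non-convex and may depend on derivatives, the trained networks approach the set of \emph{adapted infinite generalized additive models (IGAMs)}, in $W^{1,\infty}$ and in probability.
We give a short, self-contained proof. Skorokhod's representation theorem puts the training problems of all widths on one Hilbert space, where a single weak compactness argument suffices. The proof gives almost sure convergence, and it needs neither regular densities nor a Lipschitz loss. Like the original proof, it uses differentiability of the inverse link function. We show that the statement is false if this function is only Lipschitz.
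\end{abstract}

\maketitle

\section{Introduction}

Freezing the hidden layer of a shallow network at its random initial value turns training into a (generalized) linear regression on random features. A penalty on the size of the remaining weights then favors some functions over others, and one would like to describe this preference without reference to the weights.

For ReLU activation and weight decay, Heiss, Teichmann and Wutte give such a description in \cite[Theorem~4.9]{HTW2}, the main result of that paper. As the width grows, the trained network approaches a superposition of ridge functions over all directions, and weight decay turns into a weighted $L^2$-penalty on their second derivatives. The theorem allows any input and output dimension and very general losses, and it controls the gradient uniformly on a compact set.

The proof in \cite{HTW2} rounds the directions of the neurons to a finite set, applies the univariate theory of \cite{HTW1} along these directions, and then refines the set. It uses sixteen auxiliary lemmata, which include regularity of the minimizers, an Aubin--Lions compactness argument and stability of the optimal weights under rounding.

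The proof given here has two lemmata. We represent a first layer of width $n$ by a single random variable $Z_n$, uniformly distributed on its $n$ neurons. By Skorokhod's theorem, these variables can be chosen to converge pointwise. The output weights of all widths then lie in one space $L^2$, and weight decay is a multiple of the squared norm of that space (Lemma~\ref{le:equiv}). Optimal weights are bounded, so a subsequence converges \emph{weakly}, while the features and their gradients converge \emph{strongly}. A network is the inner product of its weights and its features, so it converges together with its gradient (Lemma~\ref{le:conv}). The limit is optimal by lower semicontinuity of the norm.

\subsection{Related Work}
The closest work is \cite{HTW2}. The theorem and the adapted IGAM are due to its authors, and we know of no other proof in that generality. Univariate networks were treated earlier in \cite{HTW1} and by Williams et al.\ \cite{Williams}.

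Jin and Mont\'ufar \cite{JM} study multivariate networks that interpolate finitely many data points. They obtain the same weighting function as in \eqref{eq:g} below, and uniform convergence of function values at rate $n^{-1/2}$. Celentano, Misiakiewicz and Montanari \cite{CMM} prove $L^2$-rates for interpolation with more general convex penalties, by means of a finite-dimensional dual problem. Both results are quantitative, whereas ours is not. They do not cover non-convex or derivative-dependent losses.

The ingredients of our proof are known. Describing an infinitely wide random feature model by a square-integrable weight function is standard \cite{RR,Bach}. Garc\'ia Trillos and Slep\v{c}ev \cite{GTS} compare functions on a random sample with functions on the continuum by coupling the empirical measure to its limit. We borrow this idea and apply it to neurons instead of data points. The neuronal embedding of Nguyen and Pham \cite{NP} is a related way of placing all widths on one probability space. The passage to the limit of minimizers is the basic argument of $\Gamma$-convergence \cite{DalMaso}, familiar from Tikhonov regularization \cite{EKN,BHS}. Our observation is that the coupling gives this argument all it needs, including uniform convergence of the discontinuous gradients.

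\subsection{Preliminaries}
Fix an input dimension $d\ge1$, an output dimension $m\ge1$ and a compact set $K\subset\R^d$. A \emph{loss} $L$ assigns a number $L(f)\in[0,\infty)$ to the values that a function $f:\R^d\to\R^m$ and its Jacobian $Df$ take on $K$. We compare the minimizers of
\begin{equation}\label{eq:problems}
F_n(w):=L(\RN_w)+\tilde\lambda|w|^2
\qquad\text{and}\qquad
F(f):=L(f)+\lambda P(f).
\end{equation}
Here $\lambda,\tilde\lambda>0$, the function $\RN_w$ is a network of width $n$ with output weights $w$, and $P$ is the regularization functional of the adapted IGAM.

\subsubsection{Our Contribution}
\begin{itemize}
\item We prove the main theorem of \cite{HTW2} from textbook measure theory and weak compactness in Hilbert space (Theorem~\ref{thm:main}). No result of \cite{HTW1,HTW2} is used, and neither is any regularity theory or uniform law of large numbers.
\item We obtain almost sure convergence, simultaneously for all minimizers and under weaker assumptions. The density of the neurons need not be continuous, bounded below or compactly supported, and the loss need only be continuous.
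\item We make explicit two conditions that are used in \cite{HTW2} but are not listed in its theorem, and we show that neither can simply be omitted (Remark~\ref{rem:relation}).
\end{itemize}

\subsection{Notation}
\begin{remark}[General Notation]
We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and $ds$ for the surface measure on the unit sphere $\Sd$ (the counting measure if $d=1$). Double integrals are over $\Sd\times\R$ with respect to $dr\,ds$. We set $\inf\varnothing:=\infty$.
\end{remark}

\begin{remark}[The norm of $W^{1,\infty}(K,\R^m)$]\label{rem:norm}
Let $\sigma(t):=\max(t,0)$. As in \cite{HTW2}, the Jacobian of a network is defined at every point by the chain rule with $\sigma':=\mathbf 1_{(0,\infty)}$. The value chosen at the kink plays no role in the proof. We use
\[
\|f\|_K:=\sup_{x\in K}\bigl(|f(x)|+|Df(x)|\bigr),
\]
which is equivalent to the norm in \cite{HTW2}. The supremum is over all points of $K$.
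\end{remark}

Sections~\ref{sec:IGAM} and~\ref{sec:RSN} define the two models in \eqref{eq:problems}. Section~\ref{sec:main} states the theorem, and Section~\ref{sec:conclusion} comments on its scope. The proof occupies Appendices~\ref{app:equiv} and~\ref{app:proof}, and Appendix~\ref{app:setting} compares our setting with that of \cite{HTW2}.

\section{Infinite Generalized Additive Models (IGAMs)}\label{sec:IGAM}

An IGAM has one univariate profile $\varphi_s$ for each direction $s\in\Sd$. The ridge functions $\varphi_s(\ip{s}{\cdot})$ are integrated over $s$, and the result is passed through a fixed map $\psi:\R^m\to\R^m$. In \cite{HTW2}, $\psi=\ell^{-1}$ is the Lipschitz inverse of a link function $\ell$. Our proof does not need $\psi$ to be invertible, so the softmax is also allowed.

\begin{definition}[adapted IGAM]\label{def:IGAM}
Let $\bar g>0$, and let $g:\Sd\times\R\to[0,\infty)$ be measurable with $\iint(1+r^2)g_s(r)<\infty$. Let $\T$ be the set of families $\varphi=(\varphi_s)_{s\in\Sd}$ of the form
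\begin{equation}\label{eq:profile}
\varphi_s(t)=\int_\R\sigma(t-r)\,\varphi_s''(r)\,dr,
\end{equation}
where $\varphi'':\Sd\times\R\to\R^m$ is measurable, vanishes where $g$ does, and has finite energy
\[
\En(\varphi):=\iint_{\{g>0\}}\frac{|\varphi_s''(r)|^2}{g_s(r)}.
\]
Families that agree for almost every $s$ are identified. Put
\begin{equation}\label{eq:P}
P(f):=\bar g\,\inf\Bigl\{\En(\varphi):\ \varphi\in\T,\ f=\psi\circ\int_{\Sd}\varphi_s(\ip{s}{\cdot})\,ds\Bigr\}.
\end{equation}
An \emph{adapted IGAM} is a minimizer of $F=L+\lambda P$, where $F(f):=\infty$ if $P(f)=\infty$.
\end{definition}

The Cauchy--Schwarz inequality gives $\iint(1+|r|)|\varphi_s''(r)|<\infty$. Hence the integrals in \eqref{eq:profile} (for almost every $s$) and in \eqref{eq:P} converge absolutely. Formula \eqref{eq:profile} recovers $\varphi_s$ from its second derivative, subject to $\varphi_s$ and $\varphi_s'$ vanishing at $-\infty$. The constant $\bar g$ is a normalization. The choice in \cite{HTW2} is $\bar g=\int_{\Sd}g_s(0)\,ds$.

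\section{Randomized Shallow Neural Networks (RSNs)}\label{sec:RSN}

\begin{definition}[RSN]
Let $\theta_k=(v_k,b_k)\in\R^d\times\R$, $k\ge1$, be independent copies of a random vector $\theta=(v,b)$ with law $\mu$. The \emph{RSN} of width $n$ with output weights $w=(w_1,\dots,w_n)\in(\R^m)^n$ is
\[
\RN_w(x):=\psi\Bigl(\sum_{k=1}^n w_k\,\sigma(\ip{v_k}{x}+b_k)\Bigr).
\]
\end{definition}

\begin{assumption}[First layer]\label{as:layer}\leavevmode
\begin{enumerate}[a)]
\item Almost surely $v\neq0$. The kink direction $v/|v|$ and the kink position $\xi:=-b/|v|$ have a joint density $p(s)g_{\xi|s}(r)$ on $\Sd\times\R$.
\item $\E|\theta|^2<\infty$.
\end{enumerate}
\end{assumption}

The law $\mu$ determines the weighting function
\begin{equation}\label{eq:g}
g_s(r):=p(s)\,g_{\xi|s}(r)\,\E\bigl[\,|v|^2\bigm| v/|v|=s,\ \xi=r\bigr].
\end{equation}
By the definition of conditional expectation,
\begin{equation}\label{eq:gdef}
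\E\bigl[\,|v|^2\,q(v/|v|,\xi)\bigr]=\iint q(s,r)\,g_s(r)
\end{equation}
for every measurable $q$ that is non-negative or integrable against $g$. In particular, $\iint(1+r^2)g_s(r)=\E|\theta|^2<\infty$, as Definition~\ref{def:IGAM} requires.

\section{Main Theorem}\label{sec:main}

\begin{assumption}[Loss and link]\label{as:loss}
The loss $L$ is continuous with respect to $\|\cdot\|_K$, and $\psi$ is continuously differentiable.
\end{assumption}

\begin{definition}[$\ell_2$-regularized RSN]
An \emph{$\ell_2$-regularized RSN} is a network $\RN_w$ with $w\in\argmin F_n$.
\end{definition}

Such weights exist, because $F_n$ is continuous and $F_n(w)\ge\tilde\lambda|w|^2$.

\subsection{\texorpdfstring{$\ell_2$-regularized RSN $\to$ IGAM}{L2-regularized RSN to IGAM}}

\begin{theorem}[cf.\ {\cite[Theorem 4.9]{HTW2}}]\label{thm:main}
Let Assumptions~\ref{as:layer} and~\ref{as:loss} hold, let $g$ be given by \eqref{eq:g}, and let $\tilde\lambda:=\lambda n\bar g$. Then $\argmin F\neq\varnothing$, and
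\[
\Delta_n:=\sup_{w\in\argmin F_n}\ \inf_{f\in\argmin F}\ \|\RN_w-f\|_K\ \longrightarrow\ 0
\]
almost surely and in probability. More precisely, for each $\eta>0$ there is an event of probability at least $1-\eta$ on which $\Delta_n\to0$ uniformly.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

The last sentence of the theorem implies both modes of convergence for every choice of minimizers, and it does not require $\Delta_n$ to be measurable.

\begin{remark}[Connection to \cite{HTW2}]\label{rem:relation}
Besides its Assumptions~1--4, the paper \cite{HTW2} relies on two conditions.
\begin{enumerate}[(i)]
\item The function $g$ has compact support and is continuous on it, hence bounded. This is stated in a footnote to \cite[Definition~4.3]{HTW2}, to ensure that the adapted IGAM exists.
\item The map $\psi=\ell^{-1}$ has a (locally) Lipschitz Jacobian. The definition of a link function asks only that $\psi$ itself be Lipschitz. However, the proof of \cite[Lemma~A.23]{HTW2} differentiates $\psi$ and applies a Lipschitz bound to $D\psi$.
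\end{enumerate}
In this setting our assumptions hold and our adapted IGAMs are exactly those of \cite{HTW2} (Lemma~\ref{le:same}). Thus Theorem~\ref{thm:main} contains \cite[Theorem~4.9]{HTW2}. That statement becomes false if either (ii) or (i) is deleted (Examples~\ref{ex:link} and~\ref{ex:g}).
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The $\ell_2$-regularized RSN and the adapted IGAM solve the same problem, once for the empirical law of the neurons and once for their true law. Theorem~\ref{thm:main} expresses the stability of this problem under weak convergence of laws together with convergence of second moments.

The authors of \cite{HTW2} expected that a moment condition could replace their assumption of compactly supported kink positions, and Assumption~\ref{as:layer} is such a condition. It admits independent Gaussian or centered uniform weights and biases, for which the kink positions are unbounded. Independence of the neurons enters only through the strong law of large numbers, so stationary ergodic sequences of distinct neurons are covered as well. Since the argument rests on compactness, it gives no rate of convergence.

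\appendix
\section{Proofs}

In Appendices~\ref{app:equiv} and~\ref{app:proof} we assume the hypotheses of Theorem~\ref{thm:main}.

\subsection{An Equivalent Problem}\label{app:equiv}

Both problems in \eqref{eq:problems} are instances of the following one.

\begin{definition}\label{def:J}
Let $Q$ be a probability measure on some measurable space, and let $H:=L^2(Q;\R^m)$, with norm $\|\cdot\|$. For $Z=(V,B)\in L^2(Q;\R^d\times\R)$ and $a\in H$, put
\[
T_Za(x):=\int a\,\sigma(\ip{V}{x}+B)\,dQ,
\qquad
J_Z(a):=L(\psi\circ T_Za)+\lambda\bar g\,\|a\|^2.
\]
\end{definition}

We use this in two cases. If $Z$ takes finitely many values, then $\psi\circ T_Za$ is a network. If $Z$ has law $\mu$, then $T_Za$ is continuously differentiable, as Lemma~\ref{le:conv} will show.

\begin{lemma}[Equivalence of the problems]\label{le:equiv}\leavevmode
\begin{enumerate}[a)]
\item Let $\theta_1,\dots,\theta_n$ be distinct, and let $Z$ be uniformly distributed on these points. For every minimizer $w$ of $F_n$ there is a minimizer $a$ of $J_Z$ with $\psi\circ T_Za=\RN_w$.
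\item Let $Z$ have law $\mu$. If $a$ minimizes $J_Z$, then $\psi\circ T_Za$ minimizes $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Put $a:=nw_k$ on $\{Z=\theta_k\}$, a set of measure $1/n$. Then $\psi\circ T_Za=\RN_w$ and $\|a\|^2=n|w|^2$, so $J_Z(a)=F_n(w)$. For any $a'\in H$, put $w_k':=\int_{\{Z=\theta_k\}}a'\,dQ$. Then $\psi\circ T_Za'=\RN_{w'}$, and $n|w'|^2\le\|a'\|^2$ by the Cauchy--Schwarz inequality. Hence
\[
J_Z(a')\ge F_n(w')\ge F_n(w)=J_Z(a).
\]

b) Put $S:=V/|V|$ and $\Xi:=-B/|V|$, so that
\begin{equation}\label{eq:homog}
\sigma(\ip{V}{x}+B)=|V|\,\sigma(\ip{S}{x}-\Xi).
\end{equation}
The substitution $\varphi''=gu$ identifies the families $\varphi\in\T$ with the functions $u\in L^2(g\,dr\,ds;\R^m)$. Let $a_\varphi:=|V|\,u(S,\Xi)$. By \eqref{eq:gdef}, \eqref{eq:homog} and \eqref{eq:profile},
\begin{gather*}
\|a_\varphi\|^2=\iint|u|^2g=\En(\varphi),\\
T_Za_\varphi(x)=\iint\sigma(\ip{s}{x}-r)\,\varphi_s''(r)=\int_{\Sd}\varphi_s(\ip{s}{x})\,ds.
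\end{gather*}
The $a_\varphi$ form a subspace $H_0$ of $H$, which is closed because it is an isometric image of a Hilbert space. By \eqref{eq:homog}, it contains $e\,\sigma(\ip{V}{x}+B)$ for all $e\in\R^m$ and $x\in\R^d$. So $T_Z$ vanishes on $H_0^\perp$, and projecting any $a'\in H$ onto $H_0$ preserves $T_Za'$ without increasing $\|a'\|$. Therefore, for every $f$,
\[
F(f)=\inf\{J_Z(a'):\ a'\in H,\ \psi\circ T_Za'=f\}.
\]
This gives $F(\psi\circ T_Za)\le J_Z(a)\le F(f)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We use Skorokhod's representation theorem \cite[Theorem~6.7]{Bill}: \emph{if probability measures $\mu_n$ on $\R^{d+1}$ converge weakly to $\mu$, then some probability space carries random vectors $Z_n$ with law $\mu_n$ and $Z$ with law $\mu$ such that $Z_n\to Z$ almost surely.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a deterministic sequence of first layers $(\theta^n_1,\dots,\theta^n_n)$, $n\ge1$, \emph{regular} if each layer has distinct entries and the empirical measures $\mu_n:=\frac1n\sum_k\delta_{\theta^n_k}$ satisfy
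\[
\mu_n\to\mu\ \text{ weakly},\qquad \int|\theta|^2\,d\mu_n\to\int|\theta|^2\,d\mu.
\]
The number $\Delta_n$ depends only on the first layer of width $n$. Steps 1--3 show that $\Delta_n\to0$ along every regular sequence, and step~4 returns to random layers.

\begin{enumerate}[label=\textit{Step \arabic*.},wide,itemsep=3pt]
\item \emph{One space for all widths.}
Take $Z_n\to Z$ as in Skorokhod's theorem, and let $Q$ be the underlying probability measure. Write $T_n,J_n$ for $T_{Z_n},J_{Z_n}$, and $T,J$ for $T_Z,J_Z$. All of these are defined on the same Hilbert space $H$.

\item \emph{Compactness.}
Choose any $w^n\in\argmin F_n$. Lemma~\ref{le:equiv}\,a) gives minimizers $a_n$ of $J_n$ with $\psi\circ T_na_n=\RN_{w^n}$. They are bounded, because
\[
\lambda\bar g\,\|a_n\|^2\le J_n(a_n)\le J_n(0)=L(\psi(0)).
\]
So every subsequence has a further subsequence along which $a_n$ converges weakly to some $a\in H$. Along it, Lemma~\ref{le:conv} below yields
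\begin{equation}\label{eq:limit}
\|\RN_{w^n}-\psi\circ Ta\|_K\to0.
\end{equation}

\item \emph{The limit is optimal.}
For every $a'\in H$ we have, along the same subsequence,
\[
J(a)\le\liminf J_n(a_n)\le\lim J_n(a')=J(a').
\]
The first inequality follows from \eqref{eq:limit}, continuity of $L$ and weak lower semicontinuity of the norm. The second is the optimality of $a_n$. The equality follows from continuity of $L$ and Lemma~\ref{le:conv}, applied to the constant sequence $a'$.

Thus $a$ minimizes $J$, and $\psi\circ Ta\in\argmin F$ by Lemma~\ref{le:equiv}\,b). Since the initial subsequence was arbitrary, \eqref{eq:limit} shows that the distance from $\RN_{w^n}$ to $\argmin F$ tends to zero. Since the $w^n$ were arbitrary, $\Delta_n\to0$.

\item \emph{Random layers.}
By Assumption~\ref{as:layer}\,a), $\mu$ has no atoms, so the $\theta_k$ are almost surely distinct. Let $q$ range over the function $|\theta|^2$ and the indicators of open boxes with rational corners. By the strong law of large numbers, each of the countably many averages $\frac1n\sum_{k\le n}q(\theta_k)$ tends to $\int q\,d\mu$ almost surely. Apply Egorov's theorem to the $j$-th of them with exceptional probability $2^{-j}\eta$. We obtain an event $A$ of probability at least $1-\eta$ on which the $\theta_k$ are distinct and each average converges uniformly.

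Convergence on rational boxes implies weak convergence (\cite[Theorem~2.2]{Bill}; compare \cite{Var}). So for any outcomes $\omega_n\in A$, the layers $(\theta_1(\omega_n),\dots,\theta_n(\omega_n))$ form a regular sequence. By steps 1--3, $\argmin F\neq\varnothing$ and $\Delta_n(\omega_n)\to0$. As the $\omega_n$ were arbitrary, $\sup_A\Delta_n\to0$.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}[Steps 2 and 3]\label{le:conv}
Let $Z$ have law $\mu$, and let $a\in H$. Then $h:=T_Za$ is continuously differentiable. Suppose further that each $Z_n$ takes finitely many values, that $Z_n\to Z$ almost surely, that $\int|Z_n|^2\,dQ\to\int|Z|^2\,dQ$, and that $a_n\to a$ weakly in $H$. Then $h_n:=T_{Z_n}a_n$ satisfies
\[
\|h_n-h\|_K\to0\qquad\text{and}\qquad\|\psi\circ h_n-\psi\circ h\|_K\to0.
\]
\end{lemma}

\begin{proof}
Collect a neuron and its gradient in the row vector
\[
\Phi(x,\theta):=\bigl(\sigma(\ip{v}{x}+b),\ \sigma'(\ip{v}{x}+b)\,v^\top\bigr),\qquad\theta=(v,b).
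\]
We have $|\Phi(x,\theta)|^2\le(2+|x|^2)|\theta|^2$, and $\Phi$ is continuous at every $(x,\theta)$ with $\ip{v}{x}+b\neq0$. For fixed $x$, the graph $\{r=\ip{s}{x}\}$ is a null set in $\Sd\times\R$. So Assumption~\ref{as:layer}\,a) gives
\begin{equation}\label{eq:nokink}
\ip{V}{x}+B\neq0\quad\text{almost surely, for each }x\in\R^d.
\end{equation}
Next,
\begin{align*}
G_n(x)&:=\bigl(h_n(x),Dh_n(x)\bigr)=\int a_n\,\Phi(x,Z_n)\,dQ,\\
G(x)&:=\bigl(h(x),Dh(x)\bigr)=\int a\,\Phi(x,Z)\,dQ.
\end{align*}
The first identity is the convention of Remark~\ref{rem:norm}. The second is differentiation under the integral sign, which is justified by \eqref{eq:nokink} and the integrable bound $|a||V|$ on the difference quotients.

Now let $x_n\to x$. By \eqref{eq:nokink}, $\Phi(x_n,Z_n)\to\Phi(x,Z)$ almost surely. By Scheff\'e's lemma, $|Z_n|^2\to|Z|^2$ in $L^1(Q)$. Hence the functions $|\Phi(x_n,Z_n)|^2$ are uniformly integrable, and $\Phi(x_n,Z_n)\to\Phi(x,Z)$ in $L^2(Q)$. Pairing this strongly convergent sequence with the weakly convergent sequence $a_n$ gives
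\[
G_n(x_n)\to G(x).
\]
The same argument with $(Z,a)$ in place of $(Z_n,a_n)$ gives $G(x_n)\to G(x)$, so $h$ is continuously differentiable.

It follows that $G_n\to G$ uniformly on $K$. Otherwise there would be $\varepsilon>0$ and, along a subsequence, points $x_n\in K$ with $|G_n(x_n)-G(x_n)|\ge\varepsilon$. By compactness we may assume that $x_n$ converges, which contradicts the two limits just proved. Thus $\|h_n-h\|_K\to0$.

In particular, $h_n$ and $Dh_n$ are uniformly bounded on $K$. The last claim follows because $D(\psi\circ h_n)=D\psi(h_n)\,Dh_n$, and $\psi$ and $D\psi$ are uniformly continuous on bounded sets.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\subsection{Comparison with the Original Setting}\label{app:setting}

It remains to justify Remark~\ref{rem:relation}. In \cite[Definition~4.3]{HTW2}, the function $f$ must be twice weakly differentiable. The family $\varphi$ must lie in $L^2(\Sd,H^2(\tilde K,\R^m))$, where $\tilde K$ is the union of a compact interval and the closure of $\bigcup_s\supp g_s$. Moreover, $\supp\varphi_s''\subset\supp g_s$, and $\varphi_s,\varphi_s'$ vanish at $-\infty$.

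\begin{lemma}\label{le:same}
Let Assumptions~1--4 of \cite{HTW2} hold, let $g$ be bounded with compact support, and let $\psi=\ell^{-1}$ have a locally Lipschitz Jacobian. Then Assumptions~\ref{as:layer} and~\ref{as:loss} hold, and Definition~\ref{def:IGAM} gives the same adapted IGAMs as \cite[Definition~4.3]{HTW2}.
\end{lemma}

\begin{proof}
\emph{Assumptions.} Assumptions~1\,b) and~2\,e) of \cite{HTW2} provide the density and $\E|v|^2<\infty$. By \eqref{eq:gdef}, $\E b^2=\iint r^2g_s(r)<\infty$. Assumption~3 there is $\bar g\neq0$. Assumption~4\,a) there says that $L$ is continuous in $W^{1,p}(K,\nu)$ for some exponent $p$ and finite measure $\nu$, and this norm is at most a constant times $\|\cdot\|_K$.

\emph{Profiles.} Consider a family that is admissible in \cite{HTW2} and has finite penalty. Then $\varphi''=0$ almost everywhere on $\{g=0\}$, and Taylor's formula gives \eqref{eq:profile}. So $\varphi\in\T$. Conversely, let $\varphi\in\T$. Then $\iint|\varphi''|^2\le\En(\varphi)\sup g$. On each compact interval, \eqref{eq:profile} bounds the $H^2$-norm of $\varphi_s$ by $C\|\varphi_s''\|_{L^2}$, with $C$ independent of $s$. After setting $\varphi_s:=0$ for a null set of directions, $\varphi$ is therefore admissible in \cite{HTW2}. The infimum in \eqref{eq:P} is a minimum whenever it is finite, since the constraint defines a closed affine subspace of the Hilbert space $(\T,\En^{1/2})$.

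\emph{Second derivatives.} Let $f=\psi\circ h$ with $h=\int\varphi_s(\ip{s}{\cdot})\,ds$ and $\varphi\in\T$. On each ball, the $H^2$-norm of $\varphi_s(\ip{s}{\cdot})$ is at most $C'\|\varphi_s''\|_{L^2}$, which is integrable in $s$. So $h\in H^2_{\mathrm{loc}}$. Also $h=T_Za_\varphi$ is continuously differentiable by Lemma~\ref{le:conv}, so $D\psi(h)$ is locally Lipschitz. Hence $Df=D\psi(h)\,Dh\in H^1_{\mathrm{loc}}$, and every $f$ with $P(f)<\infty$ is twice weakly differentiable.
\end{proof}

\begin{example}[A Lipschitz inverse link is not enough]\label{ex:link}
Let $d=m=1$ and $K=[-1,1]$. Let $v$ and $b$ be independent and uniform on $\{-1,1\}$ and $[-1,1]$, respectively. Then $g_s=\frac14\mathbf 1_{[-1,1]}$ and $\bar g=\frac12$. Put
\[
\lambda:=\tfrac23,\qquad\tau:=\tfrac5{24},\qquad\psi(t):=t+\sigma(t-\tau),\qquad L(f):=\bigl(\ell(f(1))-1\bigr)^2.
\]
Both $\psi$ and $\ell=\psi^{-1}$ are Lipschitz, and Assumptions~1--4 of \cite{HTW2} hold with $\nu=\delta_1$.

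The optimal network is $\psi\circ h_n$, where $h_n$ is the optimal network for the identity link and the loss $(h(1)-1)^2$. For that problem, $J_Z(a)=(\ip{a}{\phi}-1)^2+\frac13\|a\|^2$, where $\phi:=\sigma(V+B)$ and $\|\phi\|^2=\frac23$. The unique minimizer is $a=\phi$. So Theorem~\ref{thm:main} gives $\|h_n-h\|_K\to0$ almost surely, where
\[
h(x)=\frac14\int_{-x}^1(x+b)(1+b)\,db\quad(x\in K),\qquad h(0)=\tau,\qquad h'(0)=\tfrac38.
\]
Hence there is an open interval around $0$ on which, for large $n$, we have $\frac13\le h_n'\le\frac25$ and $h_n$ crosses the level $\tau$ at some point $x_n$. The slope of $\psi\circ h_n$ is at most $\frac25$ just to the left of $x_n$, and at least $\frac23$ just to the right. Thus
\[
\|\psi\circ h_n-f\|_K\ge\tfrac2{15}
\]
for every $f$ whose derivative is continuous at $x_n$. This includes every twice weakly differentiable function on $\R$, so the conclusion of \cite[Theorem~4.9]{HTW2} fails.

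Dropping the requirement of second derivatives does not help. The only minimizer is then $\psi\circ h$, whose derivative is continuous on $K\setminus\{0\}$, and almost surely $x_n\neq0$. Indeed, by the formula for ridge regression, $h_n(0)=\tau$ means
\[
\sum_{k\le n:\ v_k=1}\bigl(\sigma(b_k)(1+b_k)-\tau(1+b_k)^2\bigr)=\frac{n\tau}{3}.
\]
Given the $v_k$, the sum is either empty or has a law without atoms.
\end{example}

\begin{remark}[What remains true for Lipschitz links]
Suppose that $\psi=\ell^{-1}$ is only Lipschitz, and that $L$ is continuous under uniform convergence of function values on $K$. Then steps 1--4 apply with the first conclusion of Lemma~\ref{le:conv} in place of the second. So Theorem~\ref{thm:main} holds with $\|\RN_w-f\|_K$ replaced by $\|\ell\circ\RN_w-\ell\circ f\|_K+\sup_K|\RN_w-f|$.
\end{remark}

\begin{example}[Some condition on $g$ is needed]\label{ex:g}
Let $d=2$, $m=1$, $|v|=1$, $\psi=\mathrm{id}$, $0\in K$ and $L(f):=(f(0)-1)^2$. In terms of $u=\varphi''/g$, the objective is
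\[
\Bigl(\iint\sigma(-r)\,u\,g-1\Bigr)^2+\lambda\bar g\iint u^2g.
\]
In both of the following cases, Assumptions~1--4 of \cite{HTW2} hold, but the objective has no minimizer among the families admissible there.

First, let $p\notin L^2(S^1)$, and let $\xi$ be uniform on $[-1,1]$ and independent of $v$. The unique minimizer in $L^2(g\,dr\,ds)$ is $u=c\,\sigma(-r)$ with $c>0$. It is not admissible, since $gu\notin L^2$. However, it is the limit of the admissible functions $u\mathbf 1_{\{p\le M\}}$ as $M\to\infty$.

Second, let $v$ be uniform on $S^1$. Given $v=s$, let $\xi$ be uniform on $[-R(s),1]$, where $1\le R<\infty$ and $R\notin L^2(S^1)$. Put $u_M:=\sigma(-r)\mathbf 1_{\{R\le M\}}$ and $c_M:=\iint u_M^2g$, so that $c_M\to\infty$. The objective at $u_M/c_M$ equals $\lambda\bar g/c_M$, which tends to $0$, but the objective never vanishes.
\end{example}

\end{document}
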